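# Sharp Finite-Sample Bounds on the Far Null Tail of Kolmogorov–Smirnov Distances Averaged over Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galves, Najman, Svarc and Vargas cluster sets of functional data using the average $\hat D$ of two-sample Kolmogorov–Smirnov distances over many projections. The null law of $\hat D$ depends on the unknown law of the data. We show that in the upper tail a single projection is essentially the worst case, whatever the law and the number of projections. For two samples of size $N$, let $\alpha_k$ be the classical probability that one distance reaches $k/N$. For every integer $k\in[12\sqrt N,N]$, the largest null probability of $\{\hat D\ge k/N\}$ lies between $\alpha_k$ and $(\alpha_{k-1}+\alpha_k)/2+\alpha_k^3$. For one-sided distances the analogous bound holds without the cubic term once $k\ge3\sqrt N+16$. As $N\to\infty$, the worst-case tail of $\sqrt{N/2}\,\hat D$ is exactly Kolmogorov's beyond a very large absolute constant. These results do not reach the levels 10%, 5% and 1%. There we obtain asymptotically valid critical values within $0.01$ of Kolmogorov's.

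*Keywords:* Kolmogorov–Smirnov statistics, Random projections, Least favourable distribution, Monotone coupling.

## 1 Introduction

Random projections reduce the comparison of two laws on a function space to a problem on the line. With one direction, the Kolmogorov–Smirnov test of Cuesta-Albertos, Fraiman and Ransford [2] is distribution-free, but its outcome varies with the direction drawn. With many directions the outcome is more stable, but the null law involves the unknown dependence between projections. Projection tests are therefore calibrated by resampling, as in Fraiman, Moreno and Ransford [6] and Kim, Balakrishnan and Wasserman [10], or by a multiplicity correction, as in Cuesta-Albertos et al. [3].

Galves et al. [7] average the distances over directions and seek a finite-sample threshold that is valid for every law. Their argument identifies the tail of an average over directions with the tail for one direction. Equality of the marginal laws does not justify this step, even as an inequality. Under arbitrary dependence an average can exceed a threshold more often than each of its terms, see Rüschendorf [13] and Vovk and Wang [17]. This leaves the question of whether the one-dimensional table can be used for the averaged distance.

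We show that in the far tail it essentially can, for samples of equal size. Theorems 4 and 6 determine the worst-case null probability for finite $N$, up to half a step of the classical table and, in the two-sided case, the cube of the level. Theorem 10 shows that both corrections disappear as $N\to\infty$, beyond an absolute threshold. Theorem 11 gives an asymptotic bound that is nearly exact at the usual levels. No moment or continuity condition is needed.

The closest result we know is that of Székely and Bakirov [14]. They show that $\chi^2_1$ has the largest tail among nonnegative Gaussian quadratic forms of mean one, at levels up to $0.215$. An average of suprema cannot be diagonalised, and our finite-sample problem is not Gaussian, so a different method is needed.

Informally, the proof is as follows. Each direction reads the same sample labels in a different order. We raise the maximum of one of these walks by exchanging two labels, in a way that carries one conditional law to the next. No other maximum can rise by more. This forces the gap in Jensen's inequality between one distance and the average to decrease with the threshold. The rate of decrease of that gap is the difference between the two tails.

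## 2 Clustering procedure

Let $\mathcal U$ be a finite set. For $u\in\mathcal U$ we observe $N$ independent curves with law $Q^u$ on $L^2([0,1])$, and the samples are independent. Let $\hat F^{u,h}$ be the empirical distribution function of the inner products of sample $u$ with $h$. For a probability measure $W$ on directions, put
$$\hat D(u,v)=\int\sup_s|\hat F^{u,h}(s)-\hat F^{v,h}(s)|\,W(dh).$$
Define $\hat D^+(u,v)$ in the same way without the absolute value. In [7], $W$ is the empirical measure of $M$ Brownian bridges. We call $W$ *admissible* if it depends only on the unordered pooled sample and on independent randomness.

The procedure starts from singletons. It merges the two closest clusters, in complete linkage, as long as their distance is below a threshold $k/N$. Its output $\hat P$ equals the partition $P^*$ by law whenever the pairs with $\hat D(u,v)<k/N$ are exactly those with $Q^u=Q^v$. The choice of $k$ is thus governed by
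$$\Pi_N(k)=\sup\ \mathbb P\big(\hat D(u,v)\ge k/N\big),$$
where the supremum is over all laws $Q^u=Q^v$ and all admissible $W$. Define $\Pi^+_N$ likewise from $\hat D^+$.

For one direction with a continuous projected law and an integer $k\ge1$, Gnedenko and Korolyuk [8] give the one-sided and two-sided probabilities
$$q_k=\binom{2N}{N-k}\Big/\binom{2N}{N},\qquad \alpha_k=2(q_k-q_{2k}+q_{3k}-\cdots).$$
Hence $\Pi^+_N(k)\ge q_k$ and $\Pi_N(k)\ge\alpha_k$.

## 3 Preliminary definitions

Let $n=2N$. On $\{x\in\mathbb R^n:\sum_l x_l=0\}$ we use the norm
$$\|x\|=\tfrac12\sum_l|x_l|=\max_{I\subset\{1,\dots,n\}}\sum_{l\in I}x_l .$$
Index the orderings of the coordinates by $i$. Let $S^i_m(x)$ be the sum of the first $m$ coordinates in order $i$. Given nonnegative weights $w_i$ with sum one, put
$$f_i^\pm=\max_{0\le m\le n}(\pm S^i_m),\qquad f_i=f_i^+\vee f_i^-,\qquad T=\sum_iw_if_i .$$
These functions are 1-Lipschitz. We call $f_i^+$ and $f_i^-$ the *sides* of $i$. In the *one-sided case* we take $f_i=f_i^+$ instead.

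**Definition 1.** In the *lattice model*, $\sqrt nX$ is uniform on the sign vectors with sum zero, and $\delta=2/\sqrt n$. In the *Gaussian model*, $X$ is the vector of increments of a Brownian bridge over $n$ equal intervals, and $\delta>0$ is arbitrary.

**Proposition 1.** *$\Pi_N(k)\le\sup_w\mathbb P(T(X)\ge k/\sqrt n)$ in the lattice model. The same holds for $\Pi_N^+$ in the one-sided case.*

*Proof.* By exchangeability, we may generate the pooled sample and $W$ first, and then split the sample using the signs of $X$. Each direction orders the pooled sample, with ties broken by index. Every value of $N(\hat F^{u,h}-\hat F^{v,h})$ is a partial sum of $\sqrt nX$ in that order. Take for $w_i$ the $W$-measure of the directions that give order $i$. ∎

**Definition 2.** For a side $g$ and $1\le m<n$, the *cell* $\mathcal C$ is the set where $g>0$ and the maximum defining $g$ is first attained at time $m$. We put $\sigma^2=m(n-m)/n^2\le1/4$. We write $p(y)$ for the density of $g(X)$ on the event $X\in\mathcal C$, or its mass function in the lattice model. Finally, $\rho=p(y-\delta)/p(y)$.

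**Proposition 2.** *Fix a cell. There are vectors $X^y$ on one probability space, indexed by the $y$ with $p(y)>0$, such that $X^y$ has the law of $X$ given $X\in\mathcal C$ and $g(X)=y$. Moreover:*

*(a) $\|X^y-X^{y'}\|=|y-y'|$, and the side opposite to $g$ is nonincreasing in $y$.*

*(b) In the Gaussian model the curve extends to $y=0$, and $y/\sigma^2-2/y\le-p'(y)/p(y)\le y/\sigma^2$.*

*(c) In both models, $y\rho\ge y+\delta\big((y-2\delta)_+^2/\sigma^2-2\big)$.*

*Proof.* We may take $g=f^+$ in the natural order. Given $S_m=y$, the blocks $(X_m,\dots,X_1)$ and $(-X_{m+1},\dots,-X_n)$ are independent. Each consists of i.i.d. steps conditioned to sum to $y$. The cell requires positive partial sums in the first block and nonnegative ones in the second.

(a) We iterate the monotonicity argument of Efron [4]. Let $\gamma$ be the density or mass function of a step. Let $\gamma_r$ be that of the $r$-th partial sum $\Sigma_r$ on the event that the constraint holds up to time $r$. Convolution and restriction to a half-line preserve log-concavity, so $\gamma_r$ is log-concave on its line or lattice.

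Given $\Sigma_r=y$, the law of $\Sigma_{r-1}$ is proportional to $\gamma_{r-1}(z)\gamma(y-z)$. Both $\Sigma_{r-1}$ and $y-\Sigma_{r-1}$ therefore have monotone likelihood ratio in $y$. The quantile coupling makes both nondecreasing in $y$.

Iterating backwards with independent uniform variables makes every step of each block nondecreasing in $y$. Each block sums to $y$, which gives the identity for the norm. Every $S_l(X^y)$ is nondecreasing in $y$, which gives the second assertion.

(b) The construction also applies at $y=0$. Up to a constant, $p(y)=e^{-y^2/2\sigma^2}h_m(y)h_{n-m}(y)$. Here $h_r(y)$ is the probability of the constraint given $\Sigma_r=y$. We have $h_1=1_{(0,\infty)}$ and
$$h_r(y)=1_{\{y>0\}}\,\mathbb E\,h_{r-1}(\theta y+\xi),$$
with $\theta=(r-1)/r$ and $\xi$ a centred Gaussian variable. So $h_r$ is nondecreasing.

We show by induction that $h_r(y)/y$ is nonincreasing on $(0,\infty)$. Put $c=h_r(y)/y$ and $d(z)=h_{r-1}(z)-cz/\theta$. This function changes sign once, from positive to negative, and $\mathbb E\,d(\theta y+\xi)=0$. By monotone likelihood ratio, $\mathbb E\,d(\theta y'+\xi)\le0$ for $y'>y$. That is, $h_r(y')\le cy'$. Thus $0\le h_r'/h_r\le1/y$, which proves (b).

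(c) There is nothing to prove if $y\le2\delta$. Otherwise it suffices to show
$$y\rho\ge(y-2\delta)\big(1+\delta(y-2\delta)/\sigma^2\big).$$
In the Gaussian model this follows from (b), which gives $\rho\ge(1-\delta/y)^2e^{\delta(y-\delta/2)/\sigma^2}$. In the lattice model put $l=y\sqrt n$ and $m'=n-m+1$. By the ballot theorem, $p(y)$ is proportional to
$$l(l+1)\binom{m}{(m+l)/2}\binom{m'}{(m'+l+1)/2}.$$
Therefore
$$l\rho=\frac{(l-2)(l-1)}{l+1}\cdot\frac{m+l}{m-l+2}\cdot\frac{m'+l+1}{m'-l+1}\ge(l-4)\Big(1+\frac{2(l-1)}m+\frac{2l}{n-m}\Big),$$
which implies the claim. ∎

Call $x'$ a *successor* of $x$ for $g$ if $\|x'-x\|\le\delta$ and $g(x')=g(x)+\delta$. Suppose that $F,F^\uparrow\ge0$ and that $F(x')\le F^\uparrow(x)$ for every successor $x'$ of $x$. Since $X^y$ is a successor of $X^{y-\delta}$, summing over levels and cells gives
$$\mathbb E[\rho F]\le\mathbb E[F^\uparrow].\tag{1}$$
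Here $\rho$ is evaluated at the cell and level of $X$, and $\rho=0$ if $g\le\delta$. By (c),
$$g\rho\ge g+\delta\,\omega(g),\qquad\text{where }\ \omega(y)=4(y-2\delta)_+^2-2.\tag{2}$$

## 4 Finite bounds on the error rates

Fix a threshold $t$. Define the excesses and deficits
$$e_i=(f_i-t)_+,\qquad a_i=(t-f_i)_+,\qquad V=\sum_i w_ie_i,\qquad A=\sum_i w_ia_i .$$
Put $R=1\wedge(V/A)$, with $R=1$ if $A=0$. The key property of $R$ is that it is nondecreasing in every $f_i$. Since $V-A=T-t$, the gap in Jensen's inequality is
$$G=\mathbb E(f_1-t)_+-\mathbb E(T-t)_+=\mathbb E[V\wedge A]=\mathbb E[AR].$$
Let $a_i',V',A',R',G'$ be the same quantities at threshold $t-\delta$. Then
$$G'-G=\int_{t-\delta}^t\big(\mathbb P(f_1>s)-\mathbb P(T>s)\big)\,ds,\tag{3}$$
and $R(x')\le R'(x)$ whenever $\|x'-x\|\le\delta$.

For an index $i$ with a small deficit, we will apply (1) to the sides of $i$. The next lemma deals with large deficits.

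**Lemma 3.** *Let $\nu=1$ in the one-sided case and $\nu=2$ otherwise. Let $\psi\ge0$ be nondecreasing, and put*
$$\Psi=\sum_i w_i\psi\big((a_i-2\delta)_+\big),\qquad\Psi'=\sum_i w_i\psi(a_i').$$
*If $\tau=t-4\delta\ge1$, then in both models*
$$\mathbb E[\Psi'R']\ge(1+\delta\lambda_\nu)\,\mathbb E[\Psi R],\qquad\lambda_\nu=\frac{3\tau^2-2}{\nu t}-\frac4t .$$

*Proof.* Put
$$\bar T=t\vee(T+2\delta),\quad\zeta=1-\frac{T+2\delta}{\bar T},\quad c_1=\frac{\zeta\Psi}{A},\quad c_2=\frac{\Psi R}{\bar T},$$
with $c_1=0$ if $\zeta=0$. Define the primed versions using $T+\delta,\Psi',A',R'$ in place of $T+2\delta,\Psi,A,R$. Comparing factor by factor, $c_l(x')\le c_l'(x)$ whenever $\|x'-x\|\le\delta$. In particular $c_l\le c_l'$. So (1) applies, for any side $g$, to
$$F=c_1(g-t)_++c_2g,\qquad F^\uparrow=c_1'(g+\delta-t)_++c_2'(g+\delta).$$
By (2), and since $\omega(y)/y$ is nondecreasing,
$$\mathbb E[F^\uparrow-F]\ge\delta\,\mathbb E\big[c_1(g-t)_+\,\omega(t)/t+c_2\,\omega(g)\big].$$

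We sum over the $\nu$ sides of each order $j$, with weight $w_j$. On the left, $F^\uparrow-F$ is nondecreasing in the value of $g$, so we may replace $g$ by $f_j$. We then use
$$c_1'V'+c_2'(T+\delta)=\Psi'R',\qquad c_1V+c_2T=(1-2\delta/\bar T)\Psi R .$$
On the right we apply Jensen's inequality to the larger sides, and $\omega\ge-2$ and $\omega(t)\ge0$ to the smaller ones. This yields
$$\nu\,\mathbb E\Big[\Psi'R'-\Big(1-\frac{2\delta}t\Big)\Psi R\Big]\ge\delta\,\mathbb E\Big[\Big(\frac{\zeta\omega(t)}t+\frac{4v^2}{\bar T}-\frac{2\nu}t\Big)\Psi R\Big],$$
where $v=(T-2\delta)_+$.

If $T+2\delta\le t$, then $t\zeta\ge\tau-v$ and $\omega(t)\ge4t\tau-2$. The first two terms in the last bracket then sum to at least
$$\big(4\tau(\tau-v)+4v^2-2\big)/t\ge(3\tau^2-2)/t .$$
Otherwise they sum to at least $4\tau^2/t$. The lemma follows. ∎

**Theorem 4.** *For all integers $N$ and $k$ with $3\sqrt N+16\le k\le N$,*
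$$q_k\le\Pi_N^+(k)\le\tfrac12(q_{k-1}+q_k).$$

*Proof.* Work in the one-sided lattice model with $t=k/\sqrt n$. Apply (1) to $g=f_i$, $F=f_ia_iR$ and $F^\uparrow=(t-a_i')a_i'R'$. By (2),
$$\mathbb E[(t-a_i')a_i'R']\ge\mathbb E\big[(t-a_i+\delta\omega(f_i))\,a_iR\big].$$
Average over $i$ and add Lemma 3 with $\psi(a)=a^2$. Since $(a-2\delta)_+^2\ge a(a-4\delta)_+$, we get
$$t(G'-G)\ge\delta\sum_iw_i\,\mathbb E\Big[\big(\omega(f_i)-4+\lambda_1(a_i-4\delta)_+\big)a_iR\Big].$$

Put $s=t-8\delta$, so that $s^2\ge9/2$. As $\tau^2\ge ts$, we have $\lambda_1\ge3s-6/s\ge5s/3$. With $v=(f_i-2\delta)_+$, the inner bracket is at least
$$4v^2-6+\tfrac53s(s-v)\ge\tfrac{215}{144}s^2-6>0 .$$
Hence $G'\ge G$, and (3) gives
$$\mathbb P(T\ge t)\le\frac1\delta\int_{t-\delta}^t\mathbb P(f_1>r)\,dr=\tfrac12(q_{k-1}+q_k).$$
We conclude by Proposition 1. ∎

The two-sided case produces an error term when the two sides of an order are nearly equal. From now on let $b(a)=a(1-a)_+$ and $\psi(a)=a-b(a)$. For $(y^+,y^-)\in\mathbb R^2$, write $b=b\big((t-y^+\vee y^-)_+\big)$, and consider the set
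$$\mathcal W=\{b>0,\ |y^+-y^-|\le b\}\subset[t-1,t]^2 .$$
Let $\mathcal W^\delta$ be its closed $\delta$-neighbourhood in the maximum norm. Let $\sigma_i$ be the value of $\sigma$ for the cell of a side attaining $f_i$. Put
$$\mathcal G=\sum_iw_i\,\mathbb E\Big[\frac{t\,b(a_i)R}{4\sigma_i^2}\Big],\qquad\mathcal R_\delta=\mathcal G+\frac{\mathbb E[\Psi'R'-\Psi R]}\delta,$$
$$\mathcal E_\delta=\sum_iw_i\,\mathbb E\big[R';\,(f_i^+,f_i^-)\in\mathcal W^\delta\big].$$

**Proposition 5.** *In both models, if $t\ge8$ and $\delta\le1/t$, then*
$$\mathcal R_\delta\ge(t-4)G\qquad\text{and}\qquad(G'-G)/\delta\ge\mathcal R_\delta-4G-4\mathcal E_\delta .$$

*Proof.* Let $b^\pm$ be the median of $0$, $\frac12(b\pm(y^+-y^-))$ and $b$. Then $b^++b^-=b$, and the larger coordinate receives at least $b/2$. The function $b^+$ is Lipschitz, and $|\partial b^+/\partial y^-|\le1_{\mathcal W}$ wherever this derivative exists. So (1) applies to $g=f_i^+$ with
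$$F=b^+(f_i^+,f_i^-)R,\qquad F^\uparrow=\big(b^+(f_i^++\delta,f_i^-+\delta)+2\delta1_{\mathcal W^\delta}(f_i^+,f_i^-)\big)R'.$$
Where $F>0$ we have $g\ge t-1$, so Proposition 2(c) gives $\rho\ge1+\delta t/(2\sigma^2)$. Add the symmetric inequality for $f_i^-$ and average over $i$:
$$\sum_iw_i\mathbb E[b(a_i')R']\ge\sum_iw_i\mathbb E[b(a_i)R]+\delta\mathcal G-4\delta\mathcal E_\delta .$$
Since $\psi((a-2\delta)_+)\ge\psi(a)-4\delta a$, we also have
$$\sum_i w_ib(a_i)+\Psi\ge(1-4\delta)A .$$
Adding $\mathbb E[\Psi'R']$ to both sides of the previous inequality now proves the second claim.

For the first claim, $\mathcal G\ge t\sum_i w_i\mathbb E[b(a_i)R]$ and $\lambda_2\ge(3t^2-34)/(2t)\ge t$. Lemma 3 then gives $\mathcal R_\delta\ge t(1-4\delta)G$. ∎

**Theorem 6.** *For all integers $N$ and $k$ with $12\sqrt N\le k\le N$,*
$$\alpha_k\le\Pi_N(k)\le\tfrac12(\alpha_{k-1}+\alpha_k)+\alpha_k^3 .$$
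*If in addition $\alpha_k\le N^{-1/4}$, then $\alpha_k\le\Pi_N(k)\le\alpha_{k-1}$.*

*Proof.* In the lattice model take $t=k/\sqrt n$, so that $t^2\ge72$ and $\delta t\le1$. Proposition 5 and (3) give
$$\mathbb P(T\ge t)\le\tfrac12(\alpha_{k-1}+\alpha_k)+4\mathcal E_\delta .$$
On the event defining $\mathcal E_\delta$, the walk $\sqrt nS^i$ visits both $r$ and $-r$, where $r=\lceil k(1-t^{-1}-t^{-2})\rceil$. Two reflections give $\mathcal E_\delta\le2q_{2r}$.

The identity
$$-\log q_l=\sum_{j=1}^l2\,\mathrm{artanh}\frac{2j-1}{2N+1}$$
shows that $-l^{-2}\log q_l$ is nondecreasing and at least $2/(2N+1)$. As $N\ge144$, we get $q_k\le e^{-143}$. Since $(2r/k)^2\ge3.015$,
$$8q_{2r}\le8q_k^{3.015}\le q_k^3\le\alpha_k^3 .$$
With Proposition 1, this proves the first assertion.

For the second, use $2q_l-2q_{2l}\le\alpha_l\le2q_l$, together with $q_{k-1}\ge(1+k/N)q_k$ and $r\le k-1$. These give
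$$\alpha_{k-1}-\alpha_k\ge(k/N)\alpha_k-\alpha_k^3\ge2\alpha_k^3 .\qquad∎$$

## 5 The limiting worst case

We now remove the cubic term in the limit. Until Lemma 9 we work in the Gaussian model. The letter $C$ denotes absolute constants, and $K$ is the supremum of the absolute value of a Brownian bridge. We use two known results.

- Prékopa [12]: marginals of log-concave functions are log-concave.
- Hargé [9]: if $Y$ is a centred Gaussian vector $Y_0$ conditioned on a convex set of positive probability, then $\mathbb E\,\chi(Y-\mathbb EY)\le\mathbb E\,\chi(Y_0)$ for every convex $\chi$.

**Lemma 7.** *For every cell and every order $i$, $\ \mathbb E(f_i^++f_i^-)(X^0)\le4$.*

*Proof.* The function $\chi=f_i^++f_i^-$ is a seminorm bounded by $\|\cdot\|$. Also $\mathbb E\chi(X)\le c_0$, where $c_0=\sqrt{\pi/2}$ is the mean range of a Brownian bridge. The vector $X^0$ is the orthogonal projection of $X$ onto $\{S_m=0\}$, conditioned on a convex cone. The inequalities of Hargé and Jensen give $\mathbb E\chi(X^0)\le c_0+\|\mathbb EX^0\|$.

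Consider one block of $X^0$. Exchanging two adjacent steps so that the larger comes first preserves the constraint. Hence the mean steps are nonincreasing, and half the sum of their absolute values equals $\max_l\mathbb E\Sigma_l$. The block has the law of a bridge shifted cyclically to start at its minimum, as in Vervaat [16]. So $\mathbb E\max_l\Sigma_l\le c_0$. Thus $\|\mathbb EX^0\|\le2c_0$, and $3c_0<4$. ∎

**Proposition 8.** *There is an absolute constant $t_1$ such that, for all $n$, all weights and all $t\ge t_1$,*
$$\mathbb P(T>t)\le\mathbb P(f_1>t)\le\mathbb P(K>t).$$

*Proof.* The second inequality is clear. For the first, let $\delta\to0$ in Proposition 5. Put $\mathcal R=\liminf\mathcal R_\delta$ and $\mathcal W_i=\{0<a_i\le1,\ |f_i^+-f_i^-|\le a_i\}$. We obtain
$$\mathbb P(f_1>t)-\mathbb P(T>t)\ge\mathcal R-4G-4\mathcal E,\qquad\mathcal E=\sum_iw_i\mathbb E[R;\mathcal W_i],\tag{4}$$
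with $\mathcal R\ge\mathcal G$ and $\mathcal R\ge(t-4)G$. We must show that $\mathcal E$ is a small fraction of $\mathcal R$.

*Step 1: reduction to pairs of orders.* Put
$$H_{ij}=\mathbb E[e_j\wedge a_i]+\mathbb E[e_i\wedge a_j]+\mathbb E[a_i\wedge1;\,f_j>t].$$
We claim that
$$\sum_{i,j}w_iw_jH_{ij}\le3G+\mathcal R\le2\mathcal R.\tag{5}$$
By concavity, each of the first two terms contributes at most $G$. So does the third on $\{T\ge t\}$, where $R=1$.

On $\{T<t\}$ we have $R'-R\ge\delta\sum_j w_j1_{\{f_j>t\}}/A$ for small $\delta$. By Chebyshev's sum inequality, $\lim_{\delta\to0}\Psi\ge A\sum_i w_i(a_i\wedge1)$. Since $\Psi'R'-\Psi R\ge\Psi(R'-R)\ge0$, Fatou's lemma bounds the remaining contribution by $\mathcal R$. This proves (5).

On $\mathcal W_i$, write $R=\sum_jw_jR$ and split the indices $j$ into three groups.

- Those with $a_j>a_i/4$ contribute at most $4AR/a_i\le\sum_j4w_je_j/a_i$.
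- Those with $64\sigma_j^2/t<a_j\le a_i/4$ satisfy $R\le\frac18\,t\,b(a_j)R/(4\sigma_j^2)$.
- For the others we use $R\le1$.

Therefore $\mathcal E\le\mathcal G/8+\sum_{i,j}w_iw_j(2I_{ij}+8J_{ij})$, where
$$I_{ij}=\mathbb P\big(\mathcal W_i,\ |f_j-t|\le a_i/4,\ f_j\ge t-64\sigma_j^2/t\big),\qquad J_{ij}=\mathbb E\big[e_j/a_i;\ \mathcal W_i,\ e_j\ge a_i/4\big].$$
By (4) and (5), it suffices to prove for large $t$ that
$$I_{ij}+J_{ij}\le CH_{ij}/t.\tag{6}$$

*Step 2: removal of the singular weight.* Write $\underline f_i=f_i^+\wedge f_i^-$. We claim that
$$J_{ij}\le C\,\mathbb E\big[1+e_j;\ e_j>0,\ f_i\le t+e_j/2,\ \underline f_i>t-13e_j\big].\tag{7}$$
Fix a cell of $f_i^+$ and a realisation of its curve. Let $Y$ be the set of levels at which the event defining $J_{ij}$ holds, and suppose it is not empty. Put $y_1=\inf Y$, $d=t-y_1$ and $e_*=e_j(X^{y_1})$.

On $Y$, and by continuity at $y_1$, both $t-f_i^\pm$ lie in $[a_i,2a_i]$. Hence $e_*\ge d/8$. Since $t-f_i^-$ is nondecreasing along the curve, $a_i\ge d/4$ on $Y$. Also $e_j\le e_*+d\le9e_*$ on $Y$. As $Y\subset[y_1,t]$ and $p$ decreases on $[1,\infty)$,
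$$\int_Y(e_j/a_i)\,p\,dy\le36e_*p(y_1).$$

Now let $y_1-(e_*\wedge1)/3\le y\le y_1$. Then $e_j\ge2e_*/3$, $f_i\le t+e_*/3$ and $\underline f_i\ge t-25e_*/3$. So the event in (7) holds on this interval. The integral of $(1+e_j)p$ over the interval is at least $\frac29e_*p(y_1)$. Taking expectations and summing over cells proves (7).

*Step 3: a consequence of log-concavity.* Fix a cell $\mathcal C$ of a side of $j$, with its $p$, $\sigma$ and $X^y$. Put $\ell=64\sigma^2/t$. The idea is that on this cell one side of $i$ is usually far below $t$.

By Lemma 7 and Proposition 2(a), $\mathbb E(f_i^++f_i^-)(X^t)\le t+4$. By Markov's inequality, for $t\ge50$ some side $f_i^*$ satisfies $\mathbb P(f_i^*(X^t)\le0.9t)\ge0.4$. Let $\mu\ge0$ be the least number with $\mathbb P(f_i(X^t)\le t+\mu)\ge0.8$. Define
$$Z(u,v,r)=p(t+u)\,\mathbb P\big(f_i(X^{t+u})\le t+\mu+v,\ f_i^*(X^{t+u})\le r\big).$$
The cell is convex, its side is linear on it, and $f_i$ and $f_i^*$ are convex. So $Z$ is log-concave by Prékopa's theorem. We have $z_0=Z(0,0,0.9t)\ge p(t)/5$. By Proposition 2(b), $Z\le e^{64}p(t)$ for $u\ge-\ell$.

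Fix $\xi$, $\eta$ and $s_1\le1$ with $\xi s_1\ge-\ell$. Put $z_\pm(s)=Z(\xi s,\eta s,t\pm13s)$. For $s\le s_1$, let $s'=s/(1+260s/t)$ and $\theta=260s'/t$. Then
$$(s',\,t-13s')=(1-\theta)(s,\,t+13s)+\theta\,(0,\,0.9t).$$
Log-concavity gives $z_+(s)\le(5e^{64})^\theta z_-(s')$. Since $ds=(1-\theta)^{-2}ds'$, for large $t$ we get
$$\int_0^{s_1}(z_+-z_-)\,ds\le\frac Ct\int_0^{s_1}s\,z_-(s)\,ds.\tag{8}$$

*Step 4: application to $I_{ij}$ and $J_{ij}$.* We split $I_{ij}$ and the right side of (7) according to the cell $\mathcal C$ of the side attaining $f_j$. Write $u=f_j-t$.

On the event defining $I_{ij}$, every $s\in[a_i/2,a_i]$ satisfies $|u|\le s/2$, $f_i\le t-s$ and $t-4s\le f_i^*\le t$. Integrate with respect to $ds/s$, substitute $u=\xi s$, and apply (8) with $\eta=-1$. The contribution of $\mathcal C$ to $I_{ij}$ is at most $C/t$ times
$$I_{\mathcal C}=\int_0^1\int_{-(\ell\wedge s/2)}^{s/2}Z(u,-s,t-13s)\,du\,ds .$$

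For (7) take $(\xi,\eta)=(1,\frac12)$. The contribution of $\mathcal C$ is at most $C\int_0^\infty(1+s)(z_+-z_-)\,ds$. The range $s\le1$ is covered by (8).

For $s\ge1$, Proposition 2(b) gives $z_+(s)\le5e^{-3ts}z_0\le z_0$. Let $s'\in[\frac14,\frac12]$, and give weight $s'/s$ to $(s,t+13s)$ and the remaining weight to $(0,0.9t)$. The resulting point has second coordinate at most $t-13s'$ when $t\ge260$. So
$$z_-(s')\ge\sqrt{z_+(s)z_0}\ge e^{ts}z_+(s).$$
Altogether, the contribution of $\mathcal C$ to (7) is at most $C/t$ times
$$J_{\mathcal C}=\int_0^1s\,Z(s,s/2,t-13s)\,ds .$$

*Step 5: comparison with $H_{ij}$.* It remains to show that $\sum_{\mathcal C}(I_{\mathcal C}+J_{\mathcal C})\le CH_{ij}$. Note that each point lies in at most two cells of $j$.

The range $s\le16\mu$ contributes at most $Cp(t)\bar\mu^2$ to $I_{\mathcal C}+J_{\mathcal C}$, where $\bar\mu=\mu\wedge1$. If $\mu>0$, then $f_i(X^t)\ge t+\mu$ with probability at least $0.2$. By Lemma 7 and Proposition 2(a), the opposite side of $j$ stays below $t-1$ along the whole curve with probability at least $0.9$. On both events, for $0<r<\bar\mu$, we have $a_j=r$ and $e_i\ge\bar\mu-r$ at $X^{t-r}$. Hence
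$$p(t)\bar\mu^2\le40\,\mathbb E[e_i\wedge a_j;\,\mathcal C].$$

Next consider $s>16\mu$ in $I_{\mathcal C}$. The event defining $Z$ then implies $a_i\ge7s/8$. If $u<0$, move along the curve from level $t+u$ to level $t+|u|/4$. This leaves $a_i\ge s/4$ and decreases $p$ by a factor of at most $e^{128}$. So this range contributes at most
$$C\int_0^1\mathbb P(a_i\ge s/4,\ f_j>t,\ \mathcal C)\,ds\le C\,\mathbb E[a_i\wedge1;\ f_j>t,\ \mathcal C].$$

Finally consider $s>16\mu$ in $J_{\mathcal C}$, and sum over the cells of a side $g$ of $j$. The sum is at most $\mathbb E[u;B]$, where $u=g-t$ and
$$B=\{0<u\le1,\ f_i\le t+9u/16,\ \underline f_i\le t-13u\}.$$
Let $B_r=B\cap\{5u/8\le r\le7u/8\}$, so that $\mathbb E[u;B]=4\int_0^1\mathbb P(B_r)\,dr$. On $B_r$ we have $f_j\ge t+8r/7$, $f_i\le t+0.9r$ and $\underline f_i\le t-13r$.

If $f_i\le t-r/10$, then $e_j\wedge a_i\ge r/10$. Otherwise move down by $r$ along the curve of the side attaining $f_i$. The density of that curve's level increases, and at the new point $e_j\wedge a_i\ge r/10$. Thus $\mathbb P(B_r)\le3\,\mathbb P(e_j\wedge a_i\ge r/10)$, and $\mathbb E[u;B]\le120\,\mathbb E[e_j\wedge a_i]$. This proves (6). ∎

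**Lemma 9.** *Let $\Gamma(s)$ be the supremum of $\mathbb P(T>s)$ over all $n$ and all weights in the Gaussian model. For $t>s$,*
$$\limsup_{N\to\infty}\Pi_N(t\sqrt{2N})\le\Gamma(s).$$

*Proof.* Extend $T$ to a seminorm on $\mathbb R^n$ by centring its argument. Let $\varepsilon'$ be a vector of independent signs. Flip a uniformly chosen set $J$ of majority signs to obtain a uniform balanced vector $\varepsilon$. Then $\mathbb E|J|\le\sqrt n$, and $J$ is uniform given its size.

A convex function of a sum has no larger mean under sampling without replacement than with replacement [15, Proposition A.1.9]. With the Dvoretzky–Kiefer–Wolfowitz inequality [11], this gives $\mathbb E[f_i(1_J)\mid|J|]\le C\sqrt{|J|}$. Hence $\mathbb E|T(\varepsilon)-T(\varepsilon')|/\sqrt n\le Cn^{-1/4}$.

We now smooth the maxima, as in Chernozhukov, Chetverikov and Kato [1]. Let $\eta=(t-s)/3$, $\beta=\log(2n)/\eta$ and
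$$T_\beta=\beta^{-1}\sum_iw_i\log\sum_{m=1}^n2\cosh(\beta S^i_m).$$
Then $T\le T_\beta\le T+\eta$. The partial derivatives of $T_\beta$ of order $r\in\{1,2,3\}$ are bounded by $C\beta^{r-1}$, uniformly in $w$. Take a smooth $\chi$ with $1_{[t-\eta,\infty)}\le\chi\le1_{(t-2\eta,\infty)}$. Replace the signs by standard normal variables one at a time. By Taylor's formula, $\mathbb E\chi(T_\beta(\varepsilon'/\sqrt n))$ changes by $O(n^{-1/2}\log^2n)$ in total. We conclude by Proposition 1. ∎

**Theorem 10.** *There is an absolute constant $t_0$ such that, for every $t\ge t_0$,*
$$\lim_{N\to\infty}\Pi_N(t\sqrt{2N})=\mathbb P(K>t)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2t^2}.$$

*Proof.* Take $t_0=t_1+1$. The upper bound follows from Proposition 8 and Lemma 9, letting $s\uparrow t$. The lower bound is Smirnov's limit theorem for a single direction. ∎

**Remark 1.** Some restriction on $t$ is necessary. If the projections are independent and continuous, and their number tends to infinity, then $\hat D$ concentrates at its mean. So $\Pi_N(t\sqrt{2N})\to1$ for $t<\mathbb EK\approx0.869$. The value of $t_0$ given by our proof is far too large for numerical use.

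## 6 Threshold selection at the usual levels

Let $\varphi$ be the standard normal density, $\Phi$ its distribution function, and $\bar\Phi=1-\Phi$.

**Theorem 11.** *Let $s>0$, $z\in\mathbb R$ and $t>s+\sqrt{2\pi}\,\bar\Phi(2s)/\bar\Phi(z)$. Then*
$$\limsup_{N\to\infty}\Pi_N(t\sqrt{2N})\le\bar\Phi\big(\varphi(z)/\bar\Phi(z)\big).$$

*Proof.* Work in the Gaussian model. Since $T$ is convex, Ehrhard's inequality [5] shows that $r\mapsto\Phi^{-1}(\mathbb P(T\le r))$ is concave. So $T$ has the law of $\chi(\xi)$, with $\chi$ convex and increasing and $\xi$ standard normal. By Jensen's inequality,
$$\chi\big(\varphi(z)/\bar\Phi(z)\big)\le\mathbb E[\chi(\xi)\mid\xi>z]\le s+\mathbb E(T-s)_+/\bar\Phi(z).$$
By Jensen's inequality again,
$$\mathbb E(T-s)_+\le\mathbb E(K-s)_+\le\int_s^\infty2e^{-2r^2}dr=\sqrt{2\pi}\,\bar\Phi(2s).$$
Lemma 9 finishes the proof. ∎

The table lists the resulting critical values for $\sqrt{N/2}\,\hat D$. They are asymptotically valid uniformly over all laws and all admissible $W$. No uniformly valid value can be smaller than Kolmogorov's.

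| Level | Kolmogorov's value | Valid value | $(s,z)$ |
|---|---|---|---|
| 0.10 | 1.224 | 1.232 | (1.025, 0.69) |
| 0.05 | 1.358 | 1.364 | (1.18, 1.15) |
| 0.01 | 1.628 | 1.631 | (1.475, 1.95) |

The choice $(s,z)=(1.17,1.13)$ shows that the uncorrected value $1.358$ has asymptotic size below $0.052$.

These bounds carry over to the selected partition.

**Corollary 12.** *Fix $W$ independently of the data. Let $d$ be the smallest population value of the averaged distance between two different laws $Q^u$ and $Q^v$. Then*
$$\mathbb P(\hat P\ne P^*)\le\binom{|\mathcal U|}{2}\max\Big\{\Pi_N(k),\ e^{-N(d-k/N)_+^2}\Big\}.$$

*Proof.* A pair with equal laws reaches the threshold with probability at most $\Pi_N(k)$. For a pair with different laws, $\mathbb E\hat D\ge d$ by Jensen's inequality. Changing one of the $2N$ curves changes $\hat D$ by at most $1/N$. The bounded differences inequality and a union bound over pairs give the result. ∎

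To conclude, in the ranges covered above, averaging over any number of dependent projections requires almost no correction to the one-dimensional table. We have not proved that Theorem 10 holds at the usual levels, nor that the cubic term in Theorem 6 can always be dropped. Samples of unequal sizes are not treated.
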